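# Message Passing on Partial Fourier Matrices: the Donoho–Tanner Transition with the Original Onsager Term and Slowly Varying Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing (AMP) owes its theory to Gaussian matrices and its speed to Fourier matrices. Donoho, Maleki and Montanari observed in 2009 that the same iteration shows comparable phase transitions in both settings. Their state evolution does not describe the Fourier case, and later theory for such matrices has proceeded by changing the iteration.

We prove that the iteration need not be changed, provided its soft threshold is lowered slowly by a simple feedback rule. For a uniformly random matrix with orthogonal rows and a sparse signal of bounded kurtosis, AMP converges geometrically to the signal everywhere below the Donoho–Tanner curve. The failure probability is exponentially small, up to a factor logarithmic in the dynamic range. For real partial Fourier matrices and all other incoherent tight frames, with symmetric, light-tailed i.i.d. signals, the same rate holds in the large-system limit. Above the curve, the iteration reaches a prescribed small residual while staying away from the signal.

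The proof replaces state evolution by a stability argument. A coordinate near its threshold receives an echo of its own past, which the Onsager term fails to cancel. We compute this echo and show that it cannot sustain an oscillation, at any undersampling ratio.

## I. Introduction and overview

Let $y=Ax_0$, where $A$ is $n\times N$ and $x_0$ is sparse. The AMP algorithm of [1] starts from $x^0=0$, $z^{-1}=0$ and iterates

$$x^{t+1}=\eta(x^t+A^*z^t;\theta_t),\tag{1}$$

$$z^t=y-Ax^t+b_tz^{t-1},\qquad b_t=\|x^t\|_0/n.\tag{2}$$

Here $\eta(a;\theta)=\operatorname{sign}(a)(|a|-\theta)_+$ acts coordinatewise. The last term of (2) is the *Onsager term*.

For Gaussian $A$, this iteration matches the phase transition of $\ell_1$ minimization. The timing experiments of [1], however, use partial Fourier matrices, for which an iteration costs $O(N\log N)$. The evidence in [1] that the transition survives this substitution is numerical. This paper gives a proof for the iteration (1)–(2), with a suitable rule for the scalars $\theta_t$.

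### A. Tight Frames

Throughout, $n/N\to\delta\in(0,1)$, matrices are real, and $\|\cdot\|$ is the Euclidean or operator norm. We call $A$ a *tight frame* if $AA^*=(N/n)I$. Two kinds will appear.

- A *uniform* tight frame has a uniformly distributed row space.
- An *incoherent* tight frame is a deterministic sequence with $\max_{i,j}|(A^*A-I)_{ij}|=O(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

Random rows of an orthogonal matrix with entries $O(N^{-1/2})$, rescaled, are almost surely incoherent, by Hoeffding's inequality. This covers the real Fourier, cosine and Hadamard transforms.

### B. The Phase Transition

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The minimax risk of soft thresholding at sparsity $p$ is

$$M(p)=\min_{a\ge0}\Big\{p(1+a^2)+2(1-p)\big[(1+a^2)\Phi(-a)-a\phi(a)\big]\Big\}.$$

The Donoho–Tanner curve $\rho_{\rm DT}(\delta)$ is the solution of

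$$M(\rho\delta)=\delta.\tag{3}$$

For Gaussian matrices and signals with $\rho n$ nonzeros, it separates success from failure of $\ell_1$ minimization [1]–[4].

### C. Failure of State Evolution

The Gaussian theory [1], [3] rests on state evolution, which treats $x^t+A^*z^t$ as $x_0$ plus Gaussian noise of variance $\|x^t-x_0\|^2/n$. For a uniform tight frame this is wrong at the first step, where the variance is smaller by the factor $1-\delta$. At later steps the Onsager term no longer cancels the memory of the iteration. On other non-Gaussian matrices AMP can diverge [5], [6].

The known remedies change the algorithm. They add damping [6], use divergence-free nonlinearities [7], or replace the Onsager term by a longer sum fitted to the spectrum [8]. Universality theorems [9], [10] show that an iteration behaves alike on Fourier and on uniform frames, but they do not say whether (1)–(2) succeeds on either. The Gaussian threshold for the linear program itself was recently established for subsampled transforms [11]. We know of no earlier proof that (1)–(2), with soft thresholding, reaches $\rho_{\rm DT}$ on tight frames.

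### D. The Threshold Rule

As is usual in practice, we take the threshold proportional to $\|z^t\|$. We adjust the multiplier by feedback:

$$\theta_t=\alpha_t\frac{\|z^t\|}{\sqrt n},\qquad \alpha_t=\alpha_0\left(\frac{\gamma^t\|y\|}{\|y-Ax^t\|}\right)^{\omega}.\tag{4}$$

Thus the multiplier falls when the residual lags behind the target $\gamma^t\|y\|$. The algorithm stops if the residual vanishes.

A statement holds *under cautious tuning* if there is $\omega_0>0$ such that, for each $\omega\in(0,\omega_0]$, it holds for all sufficiently large $\alpha_0$ and all $\gamma<1$ sufficiently close to $1$. None of these parameters depends on $N$.

### E. Main Results

Call $x_0\ne0$ *$B$-spread* if $N\|x_0\|_4^4\le B\|x_0\|^4$. Its dynamic range is $\mathsf D=\|x_0\|/\min\{|x_{0,i}|:x_{0,i}\ne0\}$.

**Theorem 1.** *Fix $\delta\in(0,1)$, $\rho<\rho_{\rm DT}(\delta)$ and $B$. Under cautious tuning there are $C,c>0$ with the following property. Let $A$ be a uniform tight frame, and let $x_0$ be a fixed $B$-spread vector with at most $\rho n$ nonzeros. With probability at least $1-C(1+\log\mathsf D)e^{-cN}$, the iteration (1), (2), (4) satisfies*

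$$\|x^t-x_0\|\le C\gamma^t\|x_0\|\qquad\text{for all }t\ge0 .$$

**Theorem 2.** *Let $A$ be an incoherent tight frame. Let $x_0$ have i.i.d. entries with a law $F$ that has an exponential moment and gives mass $\rho\delta>0$ to $\mathbb R\setminus\{0\}$. Suppose that $F$ is symmetric, or else that the columns of $A$ are given independent random signs. Run (1), (2), (4).*

*(a) Let $\rho<\rho_{\rm DT}(\delta)$. Under cautious tuning, for each fixed $t$, with probability tending to one,*

$$\|x^t-x_0\|\le C_0\|y-Ax^t\|\le C\gamma^t\|x_0\|.$$

*Here $C_0$ depends only on $(\delta,\rho)$, and $C$ does not depend on $t$.*

*(b) Let $\rho>\rho_{\rm DT}(\delta)$. There is $c_0=c_0(\delta,F)>0$ such that the following holds for every ${\sf tol}\in(0,1)$, under cautious tuning depending on ${\sf tol}$. With probability tending to one, $\|y-Ax^t\|\le{\sf tol}\,\|y\|$ occurs within a bounded number of iterations, and every iterate up to and including that one has $\|x^t-x_0\|\ge c_0\|x_0\|$.*

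So, when stopped at a small residual, the algorithm has its phase transition exactly at $\rho_{\rm DT}$.

These results have two limits. They do not cover the constant multiplier tuned by state evolution in [1]. Also, $\gamma$ is not explicit and need not be the best possible rate.

### F. Heuristics for the Proof

We show that the iterates follow the Lasso path as its penalty decreases. This requires stability near each Lasso solution, and there are three obstacles.

1. The count $b_t$ is discontinuous in $x^t$. Under (4), a change in $b_t$ rescales $z^t$ and $\theta_t$ together, and Lasso solutions are insensitive to this rescaling.
2. The support of the Lasso solution depends on $A$. A change of variables shows that, given the solution, the rest of the row space is nearly uniform.
3. Coordinates near the threshold switch on and off, and each receives an echo of its own past. For Gaussian matrices the Onsager term cancels this echo. Here it has order one.

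The third obstacle is the main one, and Section II treats it. The Appendix completes the proofs.

## II. Details About the Stability Calculation

From now on $\delta$ denotes $n/N$. Let $E$ be the row space of $A$, let $P$ project onto $E$, and put $W=A^*A=P/\delta$. With $u^t=A^*z^t$ and $R_t=\|W(x_0-x^t)\|$, the algorithm reads

$$x^{t+1}=\eta(x^t+u^t;\theta_t),\qquad u^t=W(x_0-x^t)+b_tu^{t-1},\tag{5}$$

and (4) becomes $\theta_t=\alpha_0(\gamma^tR_0/R_t)^\omega\|u^t\|/\sqrt N$.

### A. The Local Model

A minimizer $x$ of $\frac12\|y-Ax\|^2+\lambda\|x\|_1$ is characterized by

$$W(x_0-x)=\lambda s,\qquad s\in\partial\|x\|_1.\tag{6}$$

Let $S$ be its support and $D$ the coordinate projection onto $S$. Put

$$b=|S|/n,\quad R_*=\lambda\|s\|,\quad \hat s=s/\|s\|,\quad W'=W-\hat s\hat s^*/\delta .$$

The map $f_\theta(a)=\eta(x+\theta s+a;\theta)-x$ vanishes at $a=0$ for *every* $\theta>0$. Write $x^t=x+d^t$ and $u^t=m_t\hat s+\pi^t$ with $\pi^t\perp s$. Then (5) is exactly

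$$\begin{aligned}
d^{t+1}&=f_{\theta_t}(a^t), & a^t&=d^t+\pi^t+(m_t-\theta_t\|s\|)\hat s,\\
\pi^{t+1}&=b_{t+1}\pi^t-W'd^{t+1}, & m_{t+1}&=b_{t+1}m_t+R_*-\langle\hat s,d^{t+1}\rangle/\delta .
\end{aligned}\tag{7}$$

Put $\omega'=\omega/(\delta(1-b))$. Appendix E shows that $X_t=(d^t,\pi^t)$ is well approximated by the *local model*

$$a^t=(I-\omega'\hat s\hat s^*)d^t+\pi^t,\qquad d^{t+1}=f(a^t),\qquad \pi^{t+1}=b\pi^t-W'd^{t+1}.\tag{8}$$

Here $f$ acts coordinatewise and is *$J$-admissible* for a small set $J$. This means that each $f_i$ is nondecreasing, $1$-Lipschitz and zero at zero, and that $f_i(a)=D_{ii}a$ for $i\notin J$.

### B. The Echo

Let $0<b<1$ and $\beta=b\delta$. Define

$$\ell(\zeta)=1-b-(1-2\beta)\zeta,\qquad \Delta(\zeta)=\ell(\zeta)^2-4\beta(1-\beta)\zeta(\delta^{-1}-\zeta).$$

The polynomial $\Delta$ is monic, with roots $\zeta_\pm=(\sqrt{1-\beta}\pm\sqrt{b-\beta})^2$. Since $\zeta_+\le(1+\sqrt b)^2$ and $\zeta_+\zeta_-=(1-b)^2$, both roots lie in

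$$I_b=[(1-\sqrt b)^2,(1+\sqrt b)^2].$$

Off $[\zeta_-,\zeta_+]$, take the branch with $\sqrt\Delta\sim\zeta$ at infinity and set

$$U(\zeta)=\frac{\ell-\sqrt\Delta}{2(1-\beta)},\qquad\text{so that}\qquad (1-\beta)U^2-\ell U+\beta\zeta(\delta^{-1}-\zeta)=0.\tag{9}$$

Wachter's theorem [12] states that, for a uniform frame and a fixed set $S$ of size $bn$, the spectral law of $W_{SS}$ converges to a law whose Stieltjes transform is $1/U$:

$$|S|^{-1}\operatorname{tr}(W_{SS}-\zeta)^{-1}\to1/U(\zeta).$$

The map $\zeta(q)=1+b-q^{-1}-bq$ sends the disk $|q|<b^{-1/2}$ onto the complement of $I_b$ in the Riemann sphere. Hence

$$\psi(q)=\frac{q\,U(\zeta(q))}{1-bq}$$

is analytic in that disk, continuous on its closure, and has $\psi(0)=1$. For $b=0$ put $\psi=1$. We will see that $1-\psi$ is the generating function of the echo.

**Lemma 3.** *For all $\delta\in(0,1)$ and $b\in[0,1)$ there is $\nu\in[0,b]$ such that $(1-\nu q)\psi(q)$ has positive real part for $|q|<b^{-1/2}$. Consequently*

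$$\operatorname{Re}\,(1-\nu q)\psi(q)\ge\frac{1-\sqrt b}{1+\sqrt b}\qquad(|q|\le1).\tag{10}$$

*Proof.* Assume $b>0$, and let $q=X+iY$ lie on the circle $|q|^2=1/b$. There $\zeta=1+b-2bX>0$, and

$$|1-bq|^2(1-\nu q)\psi(q)=Q(q)\,U,\qquad Q(q)=(1-\nu q)(q-1).$$

We choose $\nu$ so that both terms of $\operatorname{Re}Q\operatorname{Re}U-\operatorname{Im}Q\operatorname{Im}U$ are nonnegative.

*The sign of $\operatorname{Re}U$.* For $0<\zeta<1/\delta$ we have $\Delta<\ell^2$, so $\operatorname{Re}U$ has the sign of $\ell$. For $\zeta>1/\delta$ we have $\Delta>\ell^2$ and $\zeta>\zeta_+$, so $U<0$. Moreover $\ell(0)>0$ and $\ell(1/\delta)=(\beta+\delta-1)/\delta$.

Thus $\operatorname{Re}U$ changes sign once, from positive to negative as $\zeta$ increases. The change occurs at the zero of $\ell$ if $\beta+\delta<1$, and at $1/\delta$ otherwise. The corresponding values of $X$ are

$$X_c=\frac{1-\delta-\beta}{1-2\beta}\qquad\text{and}\qquad X_c=\frac{\beta+\delta-1}{2\beta}.$$

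In both cases $0\le X_c<1$. Set

$$\nu=\frac{1-X_c}{b^{-1}+X_c-2X_c^2},\qquad\text{so that}\qquad 0<\nu\le\frac{1-X_c}{b^{-1}-X_c}\le b.$$

*Real parts.* The function $\operatorname{Re}Q=-1+(1+\nu)X-\nu(2X^2-b^{-1})$ is concave in $X$. It vanishes at $X_c$ and is positive at $X=b^{-1/2}$. It therefore has the sign of $X-X_c$, as does $\operatorname{Re}U$.

*Imaginary parts.* We have $\operatorname{Im}Q=Y(1+\nu-2\nu X)$. The bracket is positive because $\nu\le b$ and $X\le b^{-1/2}$. Inside the disk $\operatorname{Im}\zeta$ has the sign of $Y$, and $1/U$ is a Stieltjes transform. Hence $Y\operatorname{Im}U\le0$, up to and including the boundary.

The minimum principle gives positivity, and Harnack's inequality gives (10). ∎

By the Herglotz representation, $\psi$ and $1/\psi$ are uniformly bounded on some disk of radius greater than $1$, as long as $b$ is bounded away from $1$.

### C. Stability of the Local Model

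Define

$$L(q)=I-\frac{W'}{1-bq}-\omega'\hat s\hat s^*,\qquad H(q)=(I-qLD)^{-1}qL,$$

and the diagonal matrix $H_0(q)=(\psi^{-1}-1)D+(1-\psi)(I-D)$.

**Lemma 4.** *Suppose that $\omega\le1$, $b\le1-c$, and $\|(I-qLD)^{-1}\|\le C$ for $|q|\le1$. There are $\varepsilon>0$ and $T_0$, depending only on $\delta,c,C$, such that if*

$$\sup_{|q|\le1}\|(H(q)-H_0(q))_{JJ}\|\le\varepsilon,\tag{11}$$

*then (8) satisfies $\|X_t\|\le\|X_0\|/4$ for every $t\ge T_0$, every $X_0$ and every $J$-admissible $f$.*

*Proof.* Identify sequences with formal power series in $q$. Let $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ refer to times $0,\dots,T$. Multiplication by a function analytic on the unit disk is causal, and its norm for $\|\cdot\|_T$ is at most its supremum norm.

Put $g^t=f(a^t)-Da^t$ and $v^t=f(a^t)_J$. The vector $g^t$ is supported on $J$, and $|g_i^t|\le|a_i^t|$. Solving the linear part of (8) gives

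$$a=Hg+(I-qLD)^{-1}\Big(Ld^0+\frac{\pi^0+W'd^0}{1-bq}\Big).\tag{12}$$

Restrict to $J$, use (11), and multiply the rows in $S$ by $\psi$. This yields

$$a_J=(1-\psi)v+e,\qquad \|e\|_T\le C'(\varepsilon\|a_J\|_T+\|X_0\|).$$

For small $\varepsilon$ it follows that $\|e\|_T\le C''(\varepsilon\|v\|_T+\|X_0\|)$.

On $J$, the map $f$ is the proximal map of a convex function $\mathcal V\ge0$ with $\mathcal V(0)=0$. Thus $\chi^t=a_J^t-v^t$ lies in $\partial\mathcal V(v^t)$, and $\mathcal V^*\ge0$. Fenchel's inequality gives

$$\sum_{t=1}^T\langle v^t,\chi^{t-1}\rangle\le\sum_{t=0}^T\big[\mathcal V(v^t)+\mathcal V^*(\chi^t)\big]=\sum_{t=0}^T\langle v^t,\chi^t\rangle,$$

and the right side is nonnegative. Therefore $\langle v,(1-\nu q)\chi\rangle_T\ge0$.

Now $\chi=-\psi v+e$. Truncate $v$ at time $T$ and apply Parseval's identity with (10):

$$\frac{1-\sqrt b}{1+\sqrt b}\,\|v\|_T^2\le\langle v,(1-\nu q)\psi v\rangle_T\le2\|v\|_T\|e\|_T .$$

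For small $\varepsilon$, this bounds $\|v\|_T$, and hence $\|a_J\|_T$ and $\|g\|_T$, by a constant times $\|X_0\|$. Then (12) and (8) give $\sum_t\|X_t\|^2\le C_1\|X_0\|^2$.

The system is autonomous, so $\|X_T\|^2\le C_1\|X_t\|^2$ for every $t\le T$. Summing over $t$ gives $T\|X_T\|^2\le C_1^2\|X_0\|^2$. ∎

## III. Discussion

### A. Relation with Earlier Methods

The primal–dual reading of AMP behind (7) appears in [6]. Lemma 4 uses a multiplier in the sense of Zames and Falb [13], a method applied to optimization algorithms in [14]. Kac–Rice conditioning was used for local convergence of AMP in [15].

Lemma 6 below is a subspace version of the Gaussian comparison argument of [16]. The duality between the Lasso and Huber regression is used in [17]. Following the Lasso path is a standard continuation device [18].

The step specific to the present problem is Lemma 3. It shows that the mismatch between the Gaussian Onsager term and the Wachter law admits a stabilizing multiplier for all $\delta$ and all $b<1$.

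### B. Other Tunings and Other Matrices

The proof keeps the iterates near the Lasso path. A constant multiplier starts them far from it, and we have no control of that transient. Likewise, Theorem 2(b) concerns the rule (4) up to its stopping time. It does not exclude success above the curve under another rule.

The matrices enter Section II only through the function $U$. It would be interesting to know which other spectral laws satisfy Lemma 3.

## Appendix

### A. Notation and Standard Tools

Until Appendix G, $A$ is a uniform tight frame and $x_0$ is fixed and $B$-spread. The letters $c,C$ denote positive constants that may change from line to line.

An event is *overwhelming* if its probability is at least $1-C'e^{-c'N}$. Here $C',c'$ may depend on all fixed parameters, but not on $x_0$ or $\lambda$. We use four standard facts.

**(T1) Gordon's inequality [19].** Let $\mathcal S$ be a closed subset of the unit sphere, with width $\mathsf w=\mathbb E\sup_{h\in\mathcal S}\langle g,h\rangle$ for a standard Gaussian vector $g$. A standard Gaussian $m\times N$ matrix $G$ satisfies

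$$\min_{h\in\mathcal S}\|Gh\|\ge\sqrt m-1-\mathsf w-t$$

with probability at least $1-e^{-t^2/2}$. In particular, a uniform subspace of codimension $m$ overwhelmingly misses $\mathcal S$ if $\mathsf w\le\sqrt m-c\sqrt N$.

**(T2) Small blocks.** Let $Z$ be a fixed polynomial in a uniformly random projection and in deterministic matrices of bounded norm. Let $h$ be a fixed unit vector. For every $\varepsilon>0$ there is $\xi>0$ such that, overwhelmingly,

$$\|(Z-\mathbb EZ)_{JJ}\|+\|((Z-\mathbb EZ)h)_J\|\le\varepsilon\qquad\text{for all }|J|\le\xi N.$$

Indeed, each bilinear form of $Z$ is a Lipschitz function on $SO(N)$, so it concentrates at speed $N$ [20]. The sparse unit vectors have a net of size $\exp(C\xi\log(e/\xi)N)$. Concentration also gives $\|Ph\|^2=\delta\pm\varepsilon$ overwhelmingly.

**(T3) Compressions.** Overwhelmingly, the compression of $W$ to a fixed subspace of dimension at most $bn$, with $b<1$, has its spectrum within any fixed $\varepsilon$ of $I_b$.

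To see this, take $E$ to be the row space of a standard Gaussian $n\times N$ matrix $G$. Then $W=\mathbb E[G^*G/n\mid E]$. Apply Jensen's inequality to the extreme eigenvalues, then the Gaussian singular value bounds [20], then concentration. Changing $n$ or $N$ by $O(1)$ is harmless.

**(T4) Kashin's bound.** Overwhelmingly, $\|h\|\le C\|h\|_1/\sqrt N$ for all $h\in E^\perp$. This follows from (T1), applied to the unit vectors of $\ell_1$ norm at most $c\sqrt N$.

For a Lasso solution put $\mu=\delta\lambda$, $w=x-x_0+\mu s$ and $\hat w=w/\|w\|$. Let $s(w)$ denote $(x_0+w)/\mu$ clipped coordinatewise to $[-1,1]$. Then (6) is equivalent to

$$w\in E^\perp,\qquad s=s(w)\in E,\qquad x=\eta(x_0+w;\mu).\tag{13}$$

In particular $w=(I-P)(x-x_0)$. The distance of coordinate $i$ from switching is measured by

$${\sf gap}_i=|x_i|+\mu(1-|s_i|)=\big||x_{0,i}+w_i|-\mu\big|.$$

We study solutions that satisfy, for a fixed $K$,

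$$\|x-x_0\|\le KR_*.\tag{14}$$

Call a solution *regular* if it has the following properties.

- **(R1)** $b\le1-c$.
- **(R2)** At most $C\xi N$ coordinates have ${\sf gap}_i\le\xi R_*/\sqrt N$.
- **(R3)** $\|Ph\|\ge c\|h\|$ whenever $h$ has at most $\xi_0N$ nonzeros outside $S$.
- **(R4)** The conclusion of Lemma 4 holds for every $J$ with $|J|\le\xi_0N$.

**Proposition 5.** *Given $\delta,K,B$, there is $\omega_0>0$ such that each $\omega\in(0,\omega_0]$ admits constants $c,C,\xi_0,T_0$ with the following property. Fix any $\xi\in(0,1)$ and any $\lambda>0$ with $\mu\le\|x_0\|$. Overwhelmingly, the Lasso has a solution that is regular or violates (14).*

Appendices B–D prove this proposition.

### B. The Distribution of a Lasso Solution

**Lemma 6.** *Fix a convex function $\mathcal V:\mathbb R^N\to\mathbb R$, a $1$-Lipschitz function $h$, and $\varepsilon\in(0,1/2)$. Overwhelmingly, every pair $\bar w\in E^\perp$, $\bar s\in E\cap\partial\mathcal V(\bar w)$ for which $\|\bar w\|/\sqrt n$ and $\|\bar s\|/\sqrt{N-n}$ lie in $[1-\varepsilon,1]$ satisfies*

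$$|h(\bar w)-\mathbb Eh(\operatorname{prox}_{\mathcal V}g)|\le4\sqrt{\varepsilon N}.$$

*The probability bound is uniform in $\mathcal V$ and $h$.*

*Proof.* Let $\mathcal F$ be lower semicontinuous, with $\mathcal F^*(g)$ integrable. Consider the vectors $v$ with

$$\|v\|/\sqrt m\in[1-\varepsilon,1],\qquad \mathcal F(v)+\mathbb E\mathcal F^*(g)\le m-3\varepsilon N.$$

They satisfy $\sqrt m\,\langle g,v/\|v\|\rangle\le\mathcal F(v)+\mathcal F^*(g)+\varepsilon\sqrt m\|g\|$. Their normalizations therefore have width at most $\sqrt m-2\varepsilon\sqrt N$. By (T1), a uniform subspace of codimension $m$ overwhelmingly contains none of them.

Apply this to $E^\perp$ with $\mathcal F_t=\mathcal V+\frac12\|\cdot\|^2+th$, and to $E$ with $\mathcal G=\mathcal V^*+\frac12\|\cdot\|^2$. Adding the conclusions gives

$$\mathcal F_t(\bar w)+\mathcal G(\bar s)+\mathbb E[\mathcal F_t^*(g)+\mathcal G^*(g)]\ge N-6\varepsilon N.$$

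Strong convexity gives $\mathcal F_t^*(g)\le\mathcal F_0^*(g)-th(\operatorname{prox}_{\mathcal V}g)+t^2/2$. Moreau's identity gives $\mathcal F_0^*(g)+\mathcal G^*(g)=\|g\|^2/2$. Also $\mathcal V(\bar w)+\mathcal V^*(\bar s)=\langle\bar w,\bar s\rangle=0$. Hence

$$t\,\big[h(\bar w)-\mathbb Eh(\operatorname{prox}_{\mathcal V}g)\big]\ge-6\varepsilon N-t^2/2.$$

Take $t=\pm\sqrt{12\varepsilon N}$. ∎

**Lemma 7.** *There are $c,C$, depending on $\delta,K,B$, such that the following holds for each fixed $\xi\in(0,1)$ and $\mu\le\|x_0\|$. Overwhelmingly, every Lasso solution obeying (14) satisfies (R1), (R2) and*

$$\|\hat w_J\|+\|\hat s_J\|\le C\xi^{1/4}\quad(|J|\le\xi N),\qquad \|\hat w_{T^c}\|\ge c\quad(|T|\le n).\tag{15}$$

*Proof.* *Normalization.* We have $s\in E$ and $\|s-s(0)\|\le\|w\|/\mu$. So, overwhelmingly,

$$\|w\|/\mu\ge\|(I-P)s(0)\|\ge c\|s(0)\|.$$

Hence $\mu\|s\|\le C\|w\|$, and (14) gives $\|w\|\asymp\mu\|s\|\asymp R_*$. Also $c\le\|s\|\le\sqrt N$. For the lower bound, either $x\ne0$ and $\|s\|\ge1$, or $x=0$ and $\mu\|s\|=\|Px_0\|\ge c\mu$.

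Fix a small $\varepsilon$. There is then a deterministic list of $O_\varepsilon(\log N)$ pairs $(\tau,\tau')$, all with $k=\tau/(\mu\tau')\le C$, one of which makes $\bar w=w/\tau$ and $\bar s=s/\tau'$ meet the norm conditions of Lemma 6.

For each pair define a convex $\mathcal V$ by $\nabla\mathcal V(v)=s(\tau v)/\tau'$, and put $p=\operatorname{prox}_{\mathcal V}g$. As a function of $g_i$, the coordinate $p_i$ has slope $1$ where $|x_{0,i}+\tau p_i|>\mu$, and slope $1/(1+k)$ elsewhere. So $p_i$ has density at most $C$. We apply Lemma 6 to each pair and to finitely many test functions, choosing $\varepsilon$ last.

*Gaps.* For deterministic numbers $o_i$, take $h(v)=N^{-1/2}\sum_i(2\xi-|v_i-o_i|)_+$. Its Gaussian mean is at most $C\xi^2\sqrt N$. Thus at most $C\xi N$ coordinates have $|\bar w_i-o_i|\le\xi$.

The choices $o_i=(\pm\mu-x_{0,i})/\tau$ give (R2), since $\tau\asymp R_*/\sqrt N$. The choice $o_i=0$, with a small constant in place of $\xi$, gives the second part of (15).

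*Support size.* Let $\bar\beta$ be the expected fraction of indices with $|x_{0,i}+\tau p_i|>\mu$. The test functions $\|v\|$ and $\|\nabla\mathcal V(v)\|$, together with Gaussian concentration, give

$$\mathbb E\|p\|^2=n+O(\sqrt\varepsilon N),\qquad \mathbb E\|g-p\|^2=N-n+O(\sqrt\varepsilon N).$$

Hence $\mathbb E\langle g,p\rangle=n+O(\sqrt\varepsilon N)$. By Stein's lemma,

$$\bar\beta+\frac{1-\bar\beta}{1+k}=\delta+O(\sqrt\varepsilon),$$

so $\bar\beta\le\delta-c$. Now majorize the indicator of $|x_{0,i}+\tau v_i|>\mu$ by a Lipschitz function that differs from it only on short intervals. The density bound shows that $|S|/N\le\bar\beta+c/2$, which is (R1).

*Small sets.* The test function $\max_{|J|\le\xi N}\|(v+\nabla\mathcal V(v))_J\|$ has Gaussian mean $\mathbb E\max_J\|g_J\|\le(3\xi)^{1/4}\sqrt N$. Thus $\|(\bar w+\bar s)_J\|\le C\xi^{1/4}\sqrt N$.

Let $v^0=s(0)/\tau'$, which has norm at most $C\sqrt N$. The numbers $\bar w_i$ and $\bar s_i-v_i^0$ have the same sign, so

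$$|\bar w_i|+|\bar s_i|\le|\bar w_i+\bar s_i|+2|v_i^0|.$$

Clipping a vector does not increase the share of its energy carried by its largest entries. By Hölder's inequality for $x_0$, therefore, $\|v^0_J\|\le(B\xi)^{1/4}\|v^0\|$. This proves the first part of (15). ∎

### C. The Row Space Given the Solution

Almost surely every solution of (13) has $w\ne0$ and $s\ne0$. Otherwise $s(0)\in E$ or $x_0\in E^\perp$.

**Lemma 8.** *Using auxiliary randomness, one can select a solution $w$ of (13) with the following property. Put $E'=E\cap s^\perp$. Given $w$, let $E''$ be a uniform $(n-1)$-dimensional subspace of $\{w,s\}^\perp$. Then for every Borel set $\mathcal B$,*

$$\mathbb P\{(w,E')\in\mathcal B\}\le N\,\mathbb P\{(w,E'')\in\mathcal B\}^{1/2}.$$

*Proof.* Write $E^\perp$ as the range of a standard Gaussian $N\times(N-n)$ matrix $G$. Let $\mathcal H$ be the coercive convex function with gradient $s(\cdot)$ and minimum zero. Let $\Omega$ be an independent standard Gaussian vector, and let $v_\varepsilon$ minimize

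$$\mathcal H(Gv)+\tfrac\varepsilon2\|v-\Omega\|^2 .$$

As $\varepsilon\to0$, $v_\varepsilon$ converges to the minimizer of $\mathcal H(G\,\cdot)$ nearest to $\Omega$. So $w_\varepsilon=Gv_\varepsilon$ converges to a solution $w$ of (13), which we select.

The map $v\mapsto G^*s(Gv)+\varepsilon v$ is a bi-Lipschitz bijection that sends $v_\varepsilon$ to $\varepsilon\Omega$. By change of variables, $(G,v_\varepsilon)$ has density proportional to

$$\exp\Big(-\tfrac12\|G\|_F^2-\tfrac1{2\varepsilon^2}\|G^*s(Gv)+\varepsilon v\|^2\Big)\,Z,\qquad Z=\det(G^*D^cG+\varepsilon\mu I).$$

Here $D^c$ selects the coordinates with $|x_0+Gv|_i<\mu$.

Condition on $v_\varepsilon$ and $w_\varepsilon$, and rotate $v_\varepsilon$ to the first axis. This fixes $D^c$, the vector $s_\varepsilon=s(w_\varepsilon)$ and the first column of $G$. The conditional law of the other columns is a law $\mathbb P_0$ reweighted by $Z$. Under $\mathbb P_0$ they are independent centered Gaussian vectors with covariance $(I+s_\varepsilon s_\varepsilon^*/\varepsilon^2)^{-1}$.

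Suppose $w_\varepsilon$ and $s_\varepsilon$ are linearly independent. The projections of those columns onto $\{w_\varepsilon,s_\varepsilon\}^\perp$ are standard Gaussian under $\mathbb P_0$. So $E\cap s_\varepsilon^\perp$ is uniform in that space under $\mathbb P_0$.

By the Cauchy–Binet formula, $Z$ is a nonnegative combination of squared minors of $G$. In each minor the columns are i.i.d. centered Gaussian, except possibly one fixed column. Each minor is therefore distributed as a constant times a standard Gaussian determinant of some order $j<N$. Such a determinant satisfies

$$\mathbb E\det{}^4=\tfrac12(j+1)(j+2)\,(\mathbb E\det{}^2)^2.$$

Minkowski's inequality gives $(\mathbb E_0Z^2)^{1/2}\le N\,\mathbb E_0Z$.

Let $\varphi\ge0$ be continuous, with compact support in the set where $w$ and $s(w)$ are linearly independent. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\varphi(w,E')\le N\big(\mathbb E\varphi(w,E'')^2\big)^{1/2},$$

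first for $w_\varepsilon$ and then, by continuity, for $w$. Such functions are dense among nonnegative functions in $L^2$ of the sum of the two laws. The inequality therefore extends to indicators. ∎

### D. Proof of Proposition 5

By Lemmas 7 and 8, it suffices to do the following. Fix $w$ and $s\perp w$ satisfying the conclusions of Lemma 7 for $\xi$ and for $\xi_0$. Draw $E'$ uniformly in $\{w,s\}^\perp$, with projection $P'$. Then prove that (R3) and (R4) are overwhelming for $P=P'+\hat s\hat s^*$ and $W'=P'/\delta$.

*1) Property (R3).* Let $T=S\cup J$ with $|J|\le\xi_0N$, so that $|T|\le(1-c)n$ for small $\xi_0$. Let $\Pi$ project onto $\{w,s\}^\perp$, and apply (T3) to the subspace $\Pi\mathbb R^T$. For $h$ supported on $T$,

$$\|Ph\|^2\ge\langle\hat s,h\rangle^2+c\|\Pi h\|^2\ge c\big(\|h\|^2-\langle\hat w,h\rangle^2\big)\ge c\|\hat w_{T^c}\|^2\|h\|^2.$$

Use (15) and a union bound over $J$, which is valid for small $\xi_0$.

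*2) A coupling.* Let $V=[\hat s,\hat w]$. Realize $E'$ as $\tilde E\cap\{w,s\}^\perp$, where $\tilde E$ is a uniform subspace of $\mathbb R^N$ of dimension $n+1$. Let $\tilde P$ be its projection and $\tilde W=\tilde P/\delta$. Then

$$\tilde P-P'=\tilde PV(V^*\tilde PV)^{-1}V^*\tilde P.\tag{16}$$

Overwhelmingly $V^*\tilde PV\succeq\delta I/2$. Since $2(1+b)-(1+\sqrt b)^2=(1-\sqrt b)^2$, (T3) also gives

$$cI\preceq\tilde W_{SS}\preceq(2(1+b)-c)I,\qquad 0\preceq W'_{SS}\preceq\tilde W_{SS}.\tag{17}$$

*3) The linear part.* The matrix $I-qLD$ is block triangular. To bound its inverse it suffices to invert

$$\mathcal M(q)=(1-q)I+\frac q{1-bq}W'_{SS}+q\omega'\hat s_S\hat s_S^* .$$

For $0<\Lambda<2(1+b)$, the polynomial $(1-q)(1-bq)+q\Lambda$ has no zero in $|q|\le1$. For $\Lambda=0$, its only zero there is $q=1$. By (17) and compactness, $\mathcal M(q)^{-1}$ is bounded where $|q|\le1$ and $|q-1|\ge(1-b)/4$, provided $\omega$ is small. This defines $\omega_0$.

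In the rest of the disk, $\operatorname{Re}(1-q)\ge0$, while $q$ and $q/(1-bq)$ have real parts at least $c$. There (R3) gives

$$\operatorname{Re}\,h^*\mathcal M(q)h\ge c\,\omega\,h^*W_{SS}h\ge c'\omega\|h\|^2 .$$

Hence $\|(I-qLD)^{-1}\|\le C/\omega$ on the closed disk. From now on $\omega$ is fixed, and so is the $\varepsilon$ of Lemma 4. It remains to prove (11).

*4) Reduction to $\tilde W$.* Put $\tilde L=I-\tilde W/(1-bq)$, $\tilde G=(I-q\tilde LD)^{-1}$ and $\tilde H=q\tilde G\tilde L$. By (17), these functions are analytic and bounded on a disk of radius $1+c$. On $|q|\le1$ they can therefore be approximated, to any fixed accuracy, by Taylor polynomials of bounded degree. The same holds for $H_0$.

Each Taylor coefficient $Z$ of $\tilde G$, $\tilde G\tilde W$ or $\tilde H$ is a polynomial in $\tilde W$ and $D$. By invariance under rotations of $\mathbb R^S$ and of $\mathbb R^{S^c}$, the mean $\mathbb EZ$ is a combination of $D$ and $I-D$. So (T2) and (15) make the rows $J$ of $\tilde GV$ and $\tilde G\tilde WV$ as small as we wish, uniformly in $|q|\le1$ and $|J|\le\xi_0N$, once $\xi_0$ is small.

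We have the identity

$$H-\tilde H=q\,\tilde G(L-\tilde L)(I+DH).$$

By (16), $L-\tilde L=\tilde WVK_1+VK_2$ with bounded matrices $K_1,K_2$. Thus $(H-\tilde H)_{JJ}$ is as small as we wish.

*5) Identification of the echo.* By (T2), it now suffices to show that the mean Taylor coefficients of $\tilde H$ approach those of $H_0$. We may compute normalized traces of the two diagonal blocks, for small $|q|$. With $\zeta=\zeta(q)$ and $T=S^c$,

$$\tilde H_{SS}=\frac{1-bq}{q}(\tilde W_{SS}-\zeta)^{-1}-I,$$

$$\tilde H_{TT}=qI-\frac q{1-bq}\Big[\tilde W_{TT}-\tilde W_{TS}(\tilde W_{SS}-\zeta)^{-1}\tilde W_{ST}\Big].$$

By Wachter's theorem, the first block has mean normalized trace $1/\psi-1+o(1)$.

For the second, use $\tilde W_{ST}\tilde W_{TS}=\tilde W_{SS}(\delta^{-1}-\tilde W_{SS})$. Up to $o(1)$, the bracket has mean normalized trace

$$1-\frac\beta{1-\beta}\Big[\delta^{-1}-1-\zeta+\frac{\zeta(\delta^{-1}-\zeta)}U\Big]=U+\zeta,$$

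by (9). So the second block has mean normalized trace $1-\psi+o(1)$.

These limits are uniform in $|S|$, by a subsequence argument. If $|S|/N\to0$, use $\mathbb E\,|S|^{-1}\operatorname{tr}(\tilde W_{SS}-I)^2\to0$ and $U\to1-\zeta$ in place of Wachter's theorem.

This proves (11), and Lemma 4 gives (R4). ∎

### E. Following the Lasso Path

This part is deterministic. We allow small errors in the scalars, for use in Appendix G.

Call a run of (5) *$\iota$-accurate* if each $\theta_t$ is within a factor $e^{\pm\iota}$ of the value (4), and

$$n_t^+/n-\iota\le b_{t+1}\le n_t^-/n+\iota,\qquad n_t^\pm=\#\{i:|x_i^t+u_i^t|>\theta_t\pm\iota R_t/\sqrt N\}.$$

The algorithm itself is $0$-accurate.

*1) The path.* For solutions at $\lambda$ and $\lambda'$, combining $\langle x-x',s-s'\rangle\ge0$ with (6) gives

$$\lambda'\|s-s'\|^2\le(\lambda'-\lambda)\langle s,s-s'\rangle.\tag{18}$$

Thus $s$ is unique, $\|s\|$ is nonincreasing in $\lambda$, and $\log\|s\|$ is $1$-Lipschitz in $\log\lambda$. Consequently

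$$\Gamma(\lambda)=\log\big(\sqrt N\,R_*^\omega/\|s\|\big)$$

increases in $\log\lambda$ with slope between $\omega$ and $1$.

Put $\Gamma_t=\log\big(\alpha_0(\gamma^tR_0)^\omega\big)$, and divide time into blocks of length $T_0$. For a block starting at time $t$, solve $\Gamma(\lambda)=\Gamma_t$. Round $\lambda$, on the logarithmic scale, to the grid $\delta\lambda\in\{\|x_0\|e^{-j\kappa}:j\ge0\}$. A Lasso solution at this grid point is the *reference* of the block.

The grid reaches high enough when $N>\alpha_0^2$. Indeed, $\lambda\ge R_0$ gives $R_*=R_0$ and $\|s\|\le1$, hence $\Gamma(\lambda)>\Gamma_0$, while $\delta R_0\le\|x_0\|$.

Assume $T_0\log(1/\gamma)\le\kappa$. Then $|\Gamma(\lambda)-\Gamma_t|\le2\kappa$ throughout each block. Consecutive references have $|\log(\lambda'/\lambda)|\le2\kappa$.

*2) Tracking.*

**Lemma 9.** *Fix $\omega$, the constants of Proposition 5, and $\varepsilon_1\in(0,1/2)$. There are $\xi,\kappa,\iota,r_0>0$ with the following property. Suppose that $T_0\log(1/\gamma)\le\kappa$, and that the first reference has $\|x\|\le r_0R_0$ and $|S|\le r_0N$. As long as the references are regular, every $\iota$-accurate run satisfies*

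$$\|x^t-x\|\le\varepsilon_1R_*,\qquad |R_t-R_*|\le\varepsilon_1R_*,\qquad R_*/2\le\|u^t\|\le CR_*,\tag{19}$$

*where $x$ is the reference of the block containing $t$.*

*Proof.* We may assume $T_0$ was chosen with $(1-c)^{T_0}\le1/4$. Choose successively

$$1\gg r'\gg\xi\gg r\gg\kappa,\iota,r_0,$$

each small in terms of $T_0$, $\varepsilon_1$ and its predecessors. Put $m_*=R_*/(1-b)$ and $\theta_*=\lambda/(1-b)$. We show that each block starts with

$$\|X_t\|\le rR_*,\qquad |m_t-m_*|\le r'R_*.\tag{20}$$

At $t=0$ this follows from $d^0=-x$ and $u^0=\lambda s+Wx$.

We will use the following consequence of (R2). If $\|a\|\le\xi^{3/2}R_*$, then all but $C\xi N$ coordinates satisfy

$${\sf gap}_i>\max\{4|a_i|,\ \xi R_*/\sqrt N\}.\tag{21}$$

*Within a block.* Suppose inductively that $\|X_t\|\le C(T_0)\,rR_*$ and $|m_t-m_*|\le r'R_*$. The threshold rule gives

$$\theta_t\|s\|=e^{O(\kappa+\iota)}(R_*/R_t)^\omega\sqrt{m_t^2+\|\pi^t\|^2},$$

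and

$$R_t=\|R_*\hat s-Wd^t\|=R_*-\langle\hat s,d^t\rangle/\delta+O(\|d^t\|^2/R_*).$$

Therefore $\theta_t/\theta_*=1+O(r')$, and in (7),

$$a^t=(I-\omega'\hat s\hat s^*)d^t+\pi^t+O\big(r'\|X_t\|+(\kappa+\iota)R_*\big).$$

In particular (21) applies to $a^t$.

Now $x^t+u^t=x+\theta_ts+a^t$, and $\big||x_i+\theta_ts_i|-\theta_t\big|\ge{\sf gap}_i/2$. A coordinate satisfying (21) is thus counted in $n_t^\pm$ exactly when it lies in $S$. Hence $|b_{t+1}-b|\le C\xi$, and (7) gives

$$|m_{t+1}-m_*|\le(1-c)|m_t-m_*|+C\xi R_*.\tag{22}$$

The formula for soft thresholding shows that $|\theta\,\partial_\theta f_\theta(a)_i|\le|a_i|$. So $f_{\theta_t}(a^t)=f_{\theta_*}(a^t)+O(r'\|a^t\|)$. These estimates give $\|X_{t+1}\|\le C\|X_t\|+C(\kappa+\iota)R_*$. Together with (22), they close the induction over the block and prove (19).

Let $J$ consist of the coordinates that violate (21) at some time in the block. Then $|J|\le CT_0\xi N\le\xi_0N$. Off $J$ we have $f_{\theta_*}(a^t)_i=D_{ii}a_i^t$. Let $f$ be the $J$-admissible map that equals $f_{\theta_*}$ on $J$.

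The run obeys (8) for this $f$, with an error of $O(r'\|X_t\|+(\kappa+\iota)R_*)$ per step. Since (8) is Lipschitz, (R4) shows that at the end of the block

$$\|X\|\le\tfrac14rR_*+C(T_0)(r'r+\kappa+\iota)R_*\le\tfrac12rR_* .$$

By (22), also $|m-m_*|\le\frac12r'R_*$.

*Changing the reference.* Let $(x',s')$ be the next reference, with support $S'$. By (18), $\|s-s'\|\le C\kappa\|s\|$.

For $i\in S'\setminus S$ we have ${\sf gap}_i\le\mu|s_i-s_i'|$. So (21) gives $|S'\setminus S|\le C\xi N$. Since $W(x-x')=\lambda's'-\lambda s$, property (R3) gives $\|x-x'\|\le C\kappa R_*$. For $i\in S\setminus S'$ we have ${\sf gap}_i=|x_i-x_i'|$, so also $|S\setminus S'|\le C\xi N$.

Thus $X$, $m$ and $R_*$ change by at most $C\kappa R_*$, and $m_*$ changes by at most $C\xi R_*$. This restores (20). ∎

### F. Proof of Theorem 1

*1) The starting point.* Every Lasso solution has $R_*\le R_0$. The definition of the first reference therefore gives $\|s\|\le2\sqrt N/\alpha_0$, and so $|S|\le4N/\alpha_0^2$.

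Overwhelmingly $R_0\ge c\|x_0\|$. For large $\alpha_0$, (T2) and the spread of $x_0$ give, overwhelmingly and for all sets of this size,

$$W_{SS}\succeq I/2,\qquad \|(Wx_0)_S\|\le r_0R_0/2 .$$

By (6), $\langle x,Wx\rangle\le\langle x,Wx_0\rangle$. Hence $\|x\|\le r_0R_0$, as Lemma 9 requires.

*2) The rate.* In the block containing $t$,

$$R_*^\omega=e^{O(\kappa)}\alpha_0(\gamma^tR_0)^\omega\|s\|/\sqrt N.$$

Along the references $\|s\|$ is nondecreasing and at most $\sqrt N$, and initially $R_*\ge R_0/2$. Therefore

$$c\gamma^tR_0\le R_*\le C\gamma^tR_0.\tag{23}$$

Steps 1 and 2 do not use sparsity.

*3) Condition (14).* Every Lasso solution has $\|x\|_1\le\|x_0\|_1$, so $x-x_0$ lies in the descent cone of the $\ell_1$ norm at $x_0$. A unit vector $h$ in that cone satisfies $\langle g,h\rangle\le\operatorname{dist}(g,a\,\partial\|x_0\|_1)$ for every $a\ge0$. These unit vectors thus have width at most $\sqrt{NM(\rho\delta)}$, and $M(\rho\delta)<\delta$ by (3).

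Take $E$ to be the row space of a Gaussian matrix $G$, and use $\|Gh\|\le\|G\|\|Ph\|$. By (T1), condition (14) holds overwhelmingly for all $\lambda$ simultaneously, with $K=K(\delta,\rho)$.

*4) All references are regular.* Apply Proposition 5 at each grid point, down to the first one with

$$(K+2)\lambda\sqrt N\le\min\{|x_{0,i}|:x_{0,i}\ne0\}.$$

There are $O(\log N+\log\mathsf D)$ such points.

Let $x$ be the regular solution at the last of them. For $0<a<1$, the vector $x_0+a(x-x_0)$ solves the Lasso at $a\lambda$, with the same $s$ and $S$. Its gaps off the support of $x_0$ scale by $a$, as does $R_*$. Its other gaps exceed $R_*$. It is therefore regular too.

Lemma 9 now applies for all time. By (14), (19) and (23),

$$\|x^t-x_0\|\le(K+1)R_*\le C\gamma^t\|x_0\|.\qquad∎$$

### G. Proof of Theorem 2

The algorithm commutes with sign changes of the coordinates. We may therefore assume that the columns of $A$ carry random signs. We use the following special case of the universality theorem for first order methods of Dudeja, Sen and Lu [9].

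**(U)** *Take two independent, randomly signed, incoherent tight frames with the same limiting $\delta$. Let $x_0$ be independent of them, with i.i.d. entries having an exponential moment. With each frame, run a fixed number of steps of*

$$v^t=W\,p_t(v^1,\dots,v^{t-1},x_0)+p_t'(v^1,\dots,v^{t-1},x_0),$$

*where $p_t,p_t'$ are fixed Lipschitz functions applied coordinatewise. For every pseudo-Lipschitz test function of order two, the two empirical averages over coordinates differ by $o(1)$ in probability.*

An independent uniform frame $\tilde A$ is almost surely incoherent, and its law is invariant under random signs. So (U) applies to the pair $A,\tilde A$. With probability tending to one, $x_0$ is $B$-spread for some $B=B(F)$, has norm of order $\sqrt N$, and has $(\rho+o(1))n$ nonzeros.

*1) The uniform frame below the curve.* For bounded $t$, (23) gives $\lambda\ge R_*/\sqrt N\ge c\|x_0\|/\sqrt N$. Only $O(\log N)$ grid points are needed, so the dynamic range plays no role. Appendix F and (19) show that every $\iota$-accurate run with $\tilde A$ satisfies

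$$\|x^t-x_0\|\le2(K+1)R_t,\qquad R_t\le C\gamma^tR_0 .$$

*2) The uniform frame above the curve.* By duality, the optimal value of $\ell_1$ minimization is

$$\max\{\langle s,x_0\rangle:\ s\in E,\ \|s\|_\infty\le1\}.$$

Suppose $\|s\|_\infty\le1$ and $\langle s,x_0\rangle\ge\|x_0\|_1-c_1N$. Then

$$\operatorname{dist}(s,\partial\|x_0\|_1)^2\le4\,\#\{i:0<|x_{0,i}|\le\sqrt{c_1}\}+2\sqrt{c_1}\,N.$$

With probability tending to one, this is an arbitrarily small multiple of $N$ when $c_1$ is small.

Every element of $\partial\|x_0\|_1$ has norm at least $c\sqrt N$. The cone these elements generate is the polar of the descent cone, and has statistical dimension $N(1-M(\rho\delta))+o(N)$ [4]. Statistical dimension bounds squared width, and now $M(\rho\delta)>\delta$. For small $c_1=c_1(\delta,F)$, therefore, (T1) shows that $E$ contains no such $s$.

Every Lasso solution has $\ell_1$ norm at most the optimal value. Hence every Lasso solution has $\|x-x_0\|\ge c_1\sqrt N$.

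Next, $\|P(x-x_0)\|\le\|x_0\|$ and $\|x-x_0\|_1\le2\sqrt N\|x_0\|$. Applying (T4) to $w$ gives $\|x-x_0\|\le CR_0$. So (14) holds, with $K=8C/{\sf tol}$, at every reference with $R_*\ge{\sf tol}\,R_0/8$. Proposition 5 and Lemma 9 apply through the last such block.

By (23), that block occurs at a bounded time. It has $R_*\le{\sf tol}\,R_0/4$, and so $R_t\le{\sf tol}\,R_0/2$. If $\varepsilon_1$ is small, (19) also keeps every $\iota$-accurate run at distance at least $c_1\sqrt N/2$ from $x_0$ through that block.

*3) Transfer to $A$.* With the scalars $(\theta_t,b_t)$ frozen, (5) has the form in (U). Over a bounded number of steps, its iterates are Lipschitz functions of these scalars on compact sets, in the norm $\|\cdot\|/\sqrt N$. By a finite net, (U) holds uniformly over such sets. We may therefore take the random scalars produced by the algorithm on $A$ and use them to run (5) with $\tilde A$.

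We claim that, with probability tending to one, this run is $\iota$-accurate over the time ranges of steps 1 and 2. Suppose that the scalars used to form $(x^t,u^t)$ are bounded and $\iota$-accurate for $\tilde A$.

- By (19) and (23), $R_t$ and $\|u^t\|$ have order $\sqrt N$ for $\tilde A$.
- By (U), their values for $A$ are the same up to factors $1+o(1)$. So $\theta_t$ is bounded and is $\iota$-accurate for $\tilde A$.
- Place Lipschitz functions between the indicator defining $b_{t+1}$ and the two indicators defining $n_t^\pm$. Then (U) shows that $b_{t+1}$ is $\iota$-accurate for $\tilde A$. It is at most $N/n$.

This proves the claim by induction. Steps 1 and 2 hold for all $\iota$-accurate runs simultaneously, so they apply to this one.

A last use of (U) transfers $\|x^t-x_0\|/\sqrt N$ and $R_t/\sqrt N$ back to $A$. Since $\|y-Ax^t\|=\sqrt\delta\,R_t$, both parts of the theorem follow. ∎
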